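\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\bA}{{\bf A}}\newcommand{\bB}{{\bf B}}\newcommand{\bG}{{\bf G}}
\newcommand{\bI}{{\bf I}}\newcommand{\bM}{{\bf M}}\newcommand{\bN}{{\bf N}}
\newcommand{\bR}{{\bf R}}\newcommand{\bS}{{\bf S}}\newcommand{\bT}{{\bf T}}
\newcommand{\bU}{{\bf U}}\newcommand{\bX}{{\bf X}}\newcommand{\bx}{{\bf x}}
\newcommand{\rE}{{\rm E}}\newcommand{\rP}{{\rm P}}\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}
\newcommand{\proof}{\noindent{\sc Proof.\ }}
\newcommand{\eprf}{\hspace*{\fill}$\blacksquare$}

\title{\bf How many moments does the CLT for linear spectral statistics of $\bS^{-1}\bT$ require?}
\author{Claude}
\date{Autonomous unpublished manuscript}
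\begin{document}
\maketitle

\begin{abstract}
Let $\bS$ be a $p\times p$ sample covariance matrix built from i.i.d.\ copies of a real standardized variable $\xi$, with $p/n\to y\in(0,1)$. Let $\bT$ be bounded, non-negative definite and possibly singular, with a limiting spectral distribution not concentrated at zero. Zheng, Bai and Yao (2013) proved a central limit theorem for linear spectral statistics of $\bS^{-1}\bT$ under a fourth moment assumption. We ask how far this assumption can be lowered, for non-constant test functions analytic on an interval containing the origin and the spectrum. To each test function we attach a finite integer $d$. For every $\bT$ and every $2<\alpha<2+2/d$, the statistic, centred as in their theorem, fails to be tight for some law with $\rE|\xi|^\alpha<\infty$.

The other results assume that $\bT$ has generic (Haar-typical) eigenvectors, and that $p/n$ and the spectral distribution of $\bT$ converge at rate $1/n$. In this setting the lower bound is attained for every $d\ge2$: for a suitable singular $\bT$, a log-ratio of two determinants has the same non-degenerate limit as for Gaussian data if and only if $t^{2+2/d}\rP(|\xi|>t)\to0$. We also find the critical moment exponent of every test function, with the original centring and with arbitrary centring. Some test function needs fewer than four moments exactly when $zs(z)$ is not univalent, where $s$ is the limiting Stieltjes transform.
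\end{abstract}

\section{Introduction}

A linear spectral statistic (LSS) of a $p\times p$ random matrix is a sum $\sum_jf(\lambda_j)$ over its eigenvalues. Central limit theorems (CLT) for such sums supply the critical values of many tests in high-dimensional multivariate analysis. For a sample covariance matrix $\bS$ with $p$ proportional to the sample size $n$, Jonsson (1982) treated power sums. Bai and Silverstein (2004) treated analytic $f$ and general population matrices when the entries have the Gaussian fourth moment. Pan and Zhou (2008), Lytova and Pastur (2009) and Najim and Yao (2016) allowed other finite values of this moment, which then enters the limit.

An infinite fourth moment changes the scale. For tail index $\alpha\in(2,4)$, the trace of the resolvent has fluctuations of order $n^{1-\alpha/4}$; see Benaych-Georges and Maltsev (2016) for Wigner matrices and Malysheva (2023) for $\bS$. The limit for Gaussian data can be recovered by changing the matrix. For sample correlation matrices this was shown by Heiny and Parolya (2024) and by Li, Pan, Xie and Zhou (2024), the latter under the necessary and sufficient condition $t^3\rP(|\xi|>t)\to0$ on the entries. Without such self-normalization, we know of no earlier example of an LSS that keeps its order-one limit when the fourth moment is infinite. Nor do we know of a lower bound valid for arbitrary population matrices.

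With Fisher matrices in view, Zheng, Bai and Yao (2013) proved a CLT for $\bS^{-1}\bT$ in which $\bT$ may be singular; it is applied in Zheng, Bai and Yao (2017). They also assume four moments, but their statement has a special feature. Heavy tails send the largest eigenvalues of $\bS$ to infinity, out of the region where the test functions of Bai and Silverstein are defined. Inversion sends these eigenvalues to the origin, and for singular $\bT$ the test functions are already analytic there. Moreover, $\|\bS^{-1}\|$ converges as soon as the variance is finite (Tikhomirov, 2015). So their statistic is well defined under two moments, and one can ask how many moments its CLT needs.

This paper gives a lower bound of $2+2/d$ moments, valid for every $\bT$, where the integer $d$ measures the sensitivity of the statistic to a change of scale. It also gives examples attaining the bound for every $d\ge2$. Thus four moments can be lowered to $2+\ep$ for suitable $\bT$ and $f$, while no choice works for all laws of finite variance. The examples come from a classification of all test functions, which holds for generic eigenvectors under a rate condition on the spectrum of $\bT$.

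Several ideas are borrowed. The lower bound uses Markov's inequality for polynomials in the manner of Nisan and Szegedy (1994) and Chen, Garza-Vargas, Tropp and van Handel (2024). The classification uses the $S$-transform of Voiculescu (1987), resolvent identities of the type in Vasilchuk (2001), and second order freeness. The examples rest on the non-injectivity of a subordination function, which Belinschi, Bercovici, Capitaine and F\'evrier (2017) showed can make one spike produce several outliers. Their insensitivity to heavy tails is analogous to higher-order Neyman orthogonality (Mackey, Syrgkanis and Zadik, 2018).

Section~\ref{sec:main} states the three theorems, and each later section proves one of them.

\section{Main results}\label{sec:main}

Let $(x_{tj})_{t,j\ge1}$ be an infinite array. Put $\bx_t=(x_{t1},\dots,x_{tp})^\top$ and $\bS=n^{-1}\sum_{t=1}^n\bx_t\bx_t^\top$. We write ESD for the empirical spectral distribution of a matrix.

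\begin{description}
\item[Assumption 1] The $x_{tj}$ are independent copies of a real variable $\xi$ with $\rE\xi=0$ and $\rE\xi^2=1$.
\item[Assumption 2] $\bT=\bU\Lambda\bU^\top$. Here $\Lambda$ is non-random and diagonal with entries in $[0,1]$, and its ESD $H_n$ tends to $H\ne\delta_0$. The orthogonal matrix $\bU$ is non-random, or random and independent of the array.
\item[Assumption 3] $y_n=p/n\to y\in(0,1)$.
\item[Assumption 3$^*$] Assumption 3 holds, and $|y_n-y|+\sup_t|H_n(t)-H(t)|=O(1/n)$.
\end{description}

The bound $\|\bT\|\le1$ is only a normalization. Put $\ell=(1-\sqrt y)^{-2}$ and $\Omega=(\mathbb C\cup\{\infty\})\setminus[0,\ell]$. By Theorem 2.1 of Zheng, Bai and Yao (2013), the ESD $F_n$ of $\bS^{-1}\bT$ tends to a law $F=F^{y,H}\neq\delta_0$ on $[0,\ell]$. If $s$ is its Stieltjes transform, set
\[
\chi(z)=-zs(z)=\int\frac{z}{z-x}\,dF(x),\qquad \zeta(z)=z(1-y\chi(z)).
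\]
Their equation for $s$ then reads
\begin{equation}\label{lsd}
\chi(z)=\int\frac{\zeta(z)}{\zeta(z)-t}\,dH(t).
\end{equation}

By a \emph{test function} we mean a non-constant $f$ that is analytic on a connected neighbourhood of $[0,\ell]$ and real on the real axis. The statistic is
\[
X_n(f)=p\left[F_n(f)-F^{y_n,H_n}(f)\right].
\]
Under Assumptions 1 and 3, $\|\bS^{-1}\|\to\ell$ almost surely (Tikhomirov, 2015, Theorem 1). Hence $X_n(f)$ is defined with probability tending to one, and we set it to zero otherwise. For Gaussian $\xi$ it converges in law to a Gaussian variable $X_f$, by Theorem 2.2 of Zheng, Bai and Yao (2013).

Our first result is the lower bound. Define
\[
d(f)=\min\Big\{j\ge1:\ \int x^jf^{(j)}(x)\,dF(x)\ne0\Big\}.
\]

\begin{thm}\label{thm1}
Let Assumptions 2 and 3 hold, and let $f$ be a test function. Then $d=d(f)$ is finite. For every $\alpha\in(2,2+2/d)$ there is a law satisfying Assumption 1, with $\rE|\xi|^\alpha<\infty$, under which $X_n(f)$ is not tight.
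\end{thm}

For the converse we restrict $\bU$. We say that a statement holds \emph{for generic eigenvectors} if it holds in both of the following cases:
\begin{itemize}
\item $\bU$ is Haar distributed;
\item $\bU=\bU_n$ is any non-random sequence with $\bU_n\in\mathcal U_n$, for certain sets $\mathcal U_n$ whose Haar measure tends to one.
\end{itemize}
The sets $\mathcal U_n$ may depend on $\Lambda$, $f$ and the law of $\xi$. We do not exhibit an explicit eigenbasis.

Let $\vartheta=z\,d/dz$, and let $\Gamma$ be a thin, positively oriented ellipse around $[0,\ell]$, symmetric about the real axis. For $j\ge1$ put
\begin{equation}\label{Lj}
L_j(\phi)=-\frac1{2\pi i}\oint_\Gamma(\vartheta^{j-1}f)(z)\,\phi(\chi(z))\,\chi'(z)\,dz .
\end{equation}
The \emph{order} $k(f)$ is the least $j$ such that $L_j(\phi)\ne0$ for some polynomial $\phi$. Integration by parts gives $L_j(1)=\int\vartheta^jf\,dF$. Thus $d(f)$ is the least $j$ with $L_j(1)\neq0$, and $k(f)\le d(f)$.

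\begin{thm}\label{thm2}
Let Assumptions 1, 2 and 3$^*$ hold, and let $f$ be a test function of order $k$. The following statements hold for generic eigenvectors.
\begin{enumerate}
\item[(i)] If $k\ge2$ and $t^{2+2/k}\rP(|\xi|>t)\to0$, then $X_n(f)\Rightarrow X_f$.
\item[(ii)] If $k\ge2$ and $t^{2+2/(2k-1)}\rP(|\xi|>t)\to0$, then $X_n(f)-c_n\Rightarrow X_f$ for some constants $c_n$ depending on the law of $\xi$.
\item[(iii)] Suppose that $\rP(|\xi|>t)\sim ct^{-\alpha}$ with $c>0$ and $2<\alpha<2+2/k$. Then $|X_n(f)|\to\infty$ in probability, except possibly for $\alpha$ in a finite set determined by $(y,H,f)$.
\item[(iv)] Suppose that $\rP(|\xi|>t)\sim ct^{-\alpha}$ with $c>0$ and $2<\alpha<2+2/(2k-1)$. Then there are no constants $c_n$ for which $X_n(f)-c_n$ is tight.
\end{enumerate}
\end{thm}

So the critical exponent is one of $4,3,8/3,5/2,\dots$ with the original centring, and one of $4,8/3,12/5,\dots$ with arbitrary centring. The familiar cases have order one.

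\begin{prop}\label{prop}
A test function of order at least two exists if and only if $\chi$ is not injective on $\Omega$. Every test function has order one if the support of $H$ contains only one non-zero point. Every non-constant polynomial has order one, whatever $H$ is.
\end{prop}

Nevertheless every order occurs, and in our examples the tail condition is exact for all laws.

\begin{thm}\label{thm3}
Let $y\in(0,1)$ and $k\ge2$. There are a finitely supported law $H\ne\delta_0$ on $[0,1]$, with an atom at $0$, and a non-real $z_0$, such that
\[
f(x)=\log\left|\frac{x-z_0}{x-2z_0}\right|
\]
has $k(f)=d(f)=k$. Under Assumptions 1, 2 and 3$^*$, for generic eigenvectors,
\[
X_n(f)\Rightarrow X_f\quad\Longleftrightarrow\quad t^{2+2/k}\,\rP(|\xi|>t)\to0 .
\]
\end{thm}

Here the LSS is $\log|\det(\bT-z_0\bS)/\det(\bT-2z_0\bS)|$. Taking $\bU$ Haar distributed shows that the exponent in Theorem~\ref{thm1} cannot be increased for any $d\ge2$. There is also a very small example.

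\begin{exm}\label{exm}
Let $H=\frac23\delta_{1/2}+\frac13\delta_1$, $y<1/5$ and $z_0=\frac{3(3+i)}{4(3-3y+4yi)}$. The real and imaginary parts of $(x-z_0)^{-1}$ have order at least two. In the setting of Theorem~\ref{thm2}, three moments therefore suffice for the real and imaginary parts of $\tr(\bS^{-1}\bT-z_0\bI)^{-1}$.
\end{exm}

\subsection{Relation with the CLT in Zheng, Bai and Yao (2013)}

We check that the cancellations behind Theorem~\ref{thm3} do not make the limit degenerate. With the factor $2$ of the real case, their covariance formula is
\[
\Var X_f=-\frac1{2\pi^2}\oint\oint\frac{f(z_1)f(z_2)\zeta'(z_1)\zeta'(z_2)}{(\zeta(z_1)-\zeta(z_2))^2}\,dz_1dz_2 ,
\]
over disjoint contours around $[0,\ell]$. Put $\varphi_t=\zeta/(\zeta-t)$ and $a(z_1,z_2)=y\int\varphi_t(z_1)\varphi_t(z_2)\,dH(t)$. Lemma~\ref{lemchi} below gives $|a|<1$, and \eqref{lsd} gives
\[
1-a(z_1,z_2)=\frac{\zeta(z_1)\zeta(z_2)(z_1-z_2)}{z_1z_2(\zeta(z_1)-\zeta(z_2))}.
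\]
The kernel in the variance is therefore $-\partial_1\partial_2\log(1-a)+(z_1-z_2)^{-2}$, and the second term contributes nothing. Integrating by parts and expanding the logarithm,
\[
\Var X_f=2\sum_{m\ge1}\frac{y^m}m\int\Big(\frac1{2\pi i}\oint f'\varphi_{t_1}\cdots\varphi_{t_m}\,dz\Big)^2dH(t_1)\cdots dH(t_m).
\]
The quantities being squared are real and continuous in the $t_i$. If the variance were zero, then $\oint f'\varphi_t^m\,dz=0$ for all $m$ and any $t>0$ in the support of $H$. Since $\varphi_t$ is injective, Lemma~\ref{lemrunge} would make $f$ constant. Hence $\Var X_f>0$ for every test function.

\section{Proof of Theorem \ref{thm1}}

The function $r\mapsto\int f(rx)\,dF(x)$ is analytic near $[0,1]$. Its derivatives at $0$ are $f^{(j)}(0)\int x^jdF$, so it is not constant. Its derivatives at $1$ are $\int x^jf^{(j)}dF$, so $d<\infty$.

Adding rare large entries to a sample has two effects. The entries must be shrunk to keep the variance equal to one, which dilates the spectrum. The large entries also perturb $\bS$ directly. We compare $2^d$ coupled samples in a way that isolates the first effect.

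\medskip\noindent{\em Step 1: a category argument.}
Fix $\eta>0$ such that $f$ is analytic near $[-2\eta,\ell+3\eta]$. Let $\mathcal P$ be the set of laws with mean $0$, variance $1$ and $\rE|\xi|^\alpha\le2$. Since $\alpha>2$, it is a compact metric space under weak convergence. Let $\mathcal O_N$ consist of the laws in $\mathcal P$ for which some $n\ge N$ satisfies
\begin{equation}\label{ON}
\rP\big(\lambda_{\min}(\bS)>(\ell+2\eta)^{-1},\ |X_n(f)|>N\big)>2^{-d-1}.
\end{equation}
The event is an open condition on the sample and $\bU$, so $\mathcal O_N$ is open. Tightness fails for every law in $\bigcap_N\mathcal O_N$. By Baire's theorem it suffices to prove that each $\mathcal O_N$ is dense.

Bounded laws with $\rE|\xi|^\alpha<2$ are dense in $\mathcal P$: mix with the symmetric law on $\{\pm1\}$, truncate and standardize. Fix such a law $P_0$, and let $\bX$ be a $p\times n$ matrix of independent entries with this law.

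\medskip\noindent{\em Step 2: a reservoir of large entries.}
Put $\tau=\log^7n$, and let $\rho\in(0,1/2)$ be a small constant. Independently of $\bX$ and $\bU$, let $\bB$ have independent entries, equal to $\pm\sqrt{n\tau}$ with probability $\rho/(2n)$ each and to $0$ otherwise. Its non-zero entries form the edge set $\mathcal E$ of a bipartite graph on the rows and columns. For $\sigma\in\{0,1\}^{\mathcal E}$, let $\bB_\sigma$ retain the entries with $\sigma_e=1$, and put
\[
\bS_\sigma=n^{-1}(\bX+\bB_\sigma)(\bX+\bB_\sigma)^\top .
\]
With probability tending to one:
\begin{enumerate}
\item[(a)] $|\mathcal E|\le\rho n$, and each component of the graph has $O(\log n)$ edges;
\item[(b)] $\|\bX\|\le2\sqrt n$, and $\lambda_{\min}(\bS_\sigma)\ge(\ell+\eta)^{-1}$ for all $\sigma$.
\end{enumerate}
For (a), $\rE|\mathcal E|=\rho p$, and the graph is contained in a subcritical Erd\H os--R\'enyi graph. The components of the latter have $O(\log n)$ vertices and at most one cycle (Erd\H os and R\'enyi, 1960).

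For (b), the extreme singular values of $\bX/\sqrt n$ tend to $1\pm\sqrt y$ (Bai and Yin, 1993). Proposition 14 of Tikhomirov (2015) states that for bounded centred entries and any $\eta'>0$, if $\rho$ is small enough, then with probability tending to one no deletion of at most $\rho n$ columns lowers the least singular value by more than $\eta'\sqrt n$. Deleting the columns that meet $\mathcal E$ can only decrease $\bS_\sigma$, which gives (b).

In the next two steps we fix $\bU$, and $\bX,\bB$ satisfying (a) and (b). All constants are uniform in these.

\medskip\noindent{\em Step 3: polynomial approximation.}
Let $g$ be analytic and bounded by a constant on a fixed neighbourhood of $[-\eta,\ell+2\eta]$, and real on that interval. Put $Q_g(\sigma)=\tr g(\bT^{1/2}\bS_\sigma^{-1}\bT^{1/2})$. Then $|Q_g|\le Cn$. Changing one coordinate of $\sigma$ changes $\bS_\sigma^{-1}$ by a matrix of rank at most two. By interlacing, it changes $Q_g$ by at most $C$.

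We claim that $Q_g$ is uniformly within $1$ of a polynomial in $\sigma$ of degree $m=O(\log^3n)$. Put $\bM_\sigma=\bI+n^{-1}\bB_\sigma\bB_\sigma^\top$. By (b),
\[
\bS_\sigma\le8\bM_\sigma,\qquad \bM_\sigma\le9\bI+2\bS_\sigma\le C\bS_\sigma .
\]
So $\bN_\sigma=\bM_\sigma^{-1/2}\bS_\sigma\bM_\sigma^{-1/2}$ has its spectrum in a fixed compact interval of $(0,\infty)$. The matrix $\bM_\sigma$ is block diagonal along the components of the graph. Each entry of $\bM_\sigma^{-1/2}$ therefore depends on $O(\log n)$ coordinates of $\sigma$, and is a polynomial of degree $O(\log n)$.

In $\bS_\sigma^{-1}=\bM_\sigma^{-1/2}\bN_\sigma^{-1}\bM_\sigma^{-1/2}$, replace the inverse of $\bN_\sigma$ by a polynomial in $\bN_\sigma$ of degree $O(\log n)$, with error $n^{-2}$. Approximate $g$ on $[-\eta,\ell+2\eta]$ in the same way. Both are possible by analyticity. Weyl's inequality shows that $Q_g$ changes by $O(1/n)$, which proves the claim.

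\medskip\noindent{\em Step 4: mixed differences.}
Independently for each edge, assign colour $i$ with probability $\theta$, for $i=1,\dots,d$, and no colour otherwise. For $I\subset\{1,\dots,d\}$ let $\sigma_I$ indicate the edges with a colour in $I$. For $A\subset\{1,\dots,d\}$ define
\[
\Delta_AQ=\sum_{I\subset A}(-1)^{|A|-|I|}Q(\sigma_I).
\]
Let $Q$ be the polynomial of Step 3, and let $a=|A|\ge1$. The mean and the variance of $\Delta_AQ$ are polynomials in $\theta$ of degree at most $2m$. Both are bounded by $Cn$ on $[0,1/d]$, the variance by the Efron--Stein inequality. Both vanish to order at least $a$ at $\theta=0$, since $\Delta_AQ=0$ unless every colour in $A$ is used.

Markov's inequality states that a polynomial $q$ of degree at most $2m$ satisfies $\sup|q'|\le8dm^2\sup|q|$ on $[0,1/d]$. Applying it $a$ times and using Taylor's formula, we bound the mean and the variance by $Cn(m^2\theta)^a$. Now take
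\[
h=n^{-1/d}\log n,\qquad\theta=h/(\rho\tau).
\]
Then $m^2\theta=o(h)$ and $nh^a\to\infty$. Chebyshev's inequality gives
\begin{equation}\label{mixed}
\Delta_AQ_g=o_p(nh^{|A|})\qquad(A\ne\emptyset).
\end{equation}

\medskip\noindent{\em Step 5: conclusion.}
Unconditionally, the entries of $(\bX+\bB_{\sigma_I})/\sqrt{1+|I|h}$ are i.i.d.\ with mean $0$ and variance $1$. An entry of $\bB_{\sigma_I}$ has absolute $\alpha$-th moment $|I|h(n\tau)^{\alpha/2-1}$, which tends to zero because $\alpha<2+2/d$. So these $2^d$ entry laws belong to $\mathcal P$ for large $n$, and converge to $P_0$.

Let $X_I$ be the value of $X_n(f)$ for the sample indexed by $I$. For $0\le a\le d$ put
\[
g_a(x)=h^{a-d}\sum_{j=0}^{d-a}(-1)^{d-a-j}\binom{d-a}jf\big((1+(a+j)h)x\big).
\]
Then $g_a(x)\to x^{d-a}f^{(d-a)}(x)$ uniformly near $[-\eta,\ell+2\eta]$. We have $Q_g(\sigma_I)=\sum_{A\subset I}\Delta_AQ_g$, and the centring term cancels in an alternating sum. Hence
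\[
\sum_I(-1)^{d-|I|}X_I=\sum_Ah^{d-|A|}\Delta_AQ_{g_{|A|}}
=ph^d\Big(\int x^df^{(d)}\,dF+o_p(1)\Big).
\]
Here we used $F_n\to F$ under $P_0$ for $A=\emptyset$, and \eqref{mixed} for the other terms. Since $ph^d\to\infty$, we obtain $\max_I|X_I|\to\infty$ in probability. Together with (b), this shows that for every large $n$ one of the $2^d$ laws satisfies \eqref{ON}. Thus $P_0$ is in the closure of $\mathcal O_N$. \eprf

\section{Proof of Theorem \ref{thm2}}

Let $\nu_n$ be the ESD of $\bS^{-1}$, and let $\boxtimes$ denote free multiplicative convolution. We split $X_n(f)=Z_n+Y_n$, where
\[
Z_n=\tr f(\bS^{-1}\bT)-p(\nu_n\boxtimes H_n)(f),\qquad
Y_n=p\big[(\nu_n\boxtimes H_n)(f)-F^{y_n,H_n}(f)\big].
\]
We shall show that $Z_n$ has a limit that does not depend on the law of $\xi$. The term $Y_n$ does not involve $\bU$, and it is of order $k$ in the deviation of $\nu_n$ from its limit. The lemmas used on the way are collected in Section~\ref{sec:lem}.

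For a law $\nu$ write $\chi_\nu(z)=\int z(z-x)^{-1}d\nu(x)$. Put
\[
\mathcal D=\{u:|u|<y^{-1/2}\}\setminus(-\infty,0],\qquad J_y(u)=\frac{(u-1)(1-yu)}u .
\]
The Joukowski map $J_y$ is conformal from $\mathcal D$ onto $\mathbb C\setminus[1/\ell,\infty)$. By \eqref{lsd} and Lemma~\ref{lemchi}, its inverse is $v(w)=\chi_\mu(1/w)$, where $\mu=F^{y,\delta_1}$.

Let $\mathcal V\subset\Omega$ be the closed exterior of an ellipse lying strictly between $[0,\ell]$ and $\Gamma$. By Lemma~\ref{lemchi}, we can fix a closed Jordan domain $K\subset\mathcal D$ containing $\chi(\mathcal V)$ in its interior. Write $\|\phi\|=\sup_K|\phi|$. By Runge's theorem, functions analytic near $K$ are limits of polynomials in this norm. So $L_j$ vanishes on them for $j<k$.

Call a sequence of laws $\nu_n$ \emph{admissible} if $\nu_n\Rightarrow\mu$ and the supports lie in $[0,\ell+o(1)]$. The ESDs of $\bS^{-1}$ are admissible almost surely. For an admissible sequence, $\chi_{\nu_n}(1/w)\to v(w)$ locally uniformly. For large $n$ this function thus has an analytic inverse $W_n$ on a fixed neighbourhood of $K$, with $W_n\to J_y$ and $W_n(1)=0$. Hence
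\[
\ep_n=\log(J_{y_n}/W_n)
\]
is analytic near $K$, and $\|\ep_n\|\to0$.

Write $\tilde\chi_n=\chi_{\nu_n\boxtimes H_n}$ and $\chi_n=\chi_{F^{y_n,H_n}}$. Both tend to $\chi$ locally uniformly on $\Omega$. If $W_\nu$ is the inverse of $w\mapsto\chi_\nu(1/w)$ near $u=1$, the $S$-transform rule of Voiculescu (1987) reads $W_{\nu\boxtimes H}(u)=\frac u{u-1}W_\nu(u)W_H(u)$. With
\[
\Psi_n(u)=u-\chi_{H_n}\big(ze^{-\ep_n(u)}(1-y_nu)\big),
\]
it gives
\begin{equation}\label{burgers}
\Psi_n(\tilde\chi_n(z))=0,\qquad \tilde\chi_n\big(ze^{\ep_n(\chi_n(z))}\big)=\chi_n(z).
\end{equation}
These identities hold first for large $|z|$, and then on $\mathcal V$ by analytic continuation.

Differentiating $\zeta=z(1-y\chi_H(\zeta))$ gives $\zeta'\,(1+yz\chi_H'(\zeta))=1-y\chi\ne0$. The factor $1+yz\chi_H'(\zeta)$ is the limit of $\Psi_n'(u)$ as $n\to\infty$ and $u\to\chi(z)$. Consequently, uniformly for $z$ near $\Gamma$,
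\begin{equation}\label{stab}
|u_n-\tilde\chi_n(z)|\le C|\Psi_n(u_n)|\qquad\text{whenever }u_n\to\chi(z).
\end{equation}
Taking $\nu_n=F^{y_n,\delta_1}$, for which $\ep_n=0$, and using Assumption 3$^*$, we get
\begin{equation}\label{rate}
\chi_n-\chi=O(1/n)\quad\text{near }\Gamma .
\end{equation}

\subsection{Convergence of $Z_n$}

\begin{thm}\label{thmZ}
There is a law $\mathcal N$, depending only on $(y,H,f)$, such that $Z_n\Rightarrow\mathcal N$ for generic eigenvectors.
\end{thm}

\proof Let $\bU$ be Haar distributed.

\medskip\noindent{\em Step 1.} Replace $\bS^{-1}$ in the definition of $Z_n$ by a non-random $\bA\ge0$ with admissible ESD $\nu_n$. We prove that, for large $n$,
\begin{equation}\label{L2}
\rE|Z_n|^2\le C\sup_\Gamma|f|^2,
\end{equation}
with $C$ independent of $f$. The matrix
\[
\bG=(z-\bA\bT)^{-1}=z^{-1}\big[\bI+\bA^{1/2}(z-\bA^{1/2}\bT\bA^{1/2})^{-1}\bA^{1/2}\bT\big]
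\]
is bounded on $\mathcal V$. The traces of $\bG$, $\bG\bA$, $\bT\bG$ and $\bG\bA\bT$ are $O(\sqrt p)$-Lipschitz in $\bU$ for the Hilbert--Schmidt norm. An $L$-Lipschitz function on $SO(p)$ has variance $O(L^2/p)$ (Anderson, Guionnet and Zeitouni, 2010, Section 4.4), and restricting $\bU$ to $SO(p)$ does not change the law of $\bT$. These traces thus have bounded variance. By Cauchy's formula, it remains to show that $u=zp^{-1}\rE\tr\bG$ satisfies $u-\tilde\chi_n=O(1/p)$ on $\Gamma$.

Convergence of moments (Lemma~\ref{lemhaar}) gives $u\to\chi$. Put
\[
a_1=p^{-1}\rE\tr\bG\bA,\qquad a_2=p^{-1}\rE\tr\bT\bG,\qquad \omega_i=za_i/(u-1).
\]
Invariance of the law of $\bT$ under conjugation gives $\rE[\bG\bA({\bf Y}\bT-\bT{\bf Y})\bG]=0$ for antisymmetric ${\bf Y}$. Choose ${\bf Y}={\bf e}_i{\bf e}_j^\top-{\bf e}_j{\bf e}_i^\top$, take the $(i,l)$ entry and sum over $i$. The result is the $(j,l)$ entry of
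\[
\rE\big[(\tr\bG\bA)\bT\bG-(\tr\bG\bA\bT)\bG\big]=\rE\big[(\bG\bA)^\top\bT\bG-(\bG\bA\bT)^\top\bG\big].
\]
The right side is bounded in norm. Hence, by the variance bounds,
\[
a_1\rE[\bT\bG]-(u-1)\rE\bG=O(1/p).
\]
Taking the normalized trace of this relation, and separately multiplying it by $\bA$, we obtain
\begin{equation}\label{loop}
\omega_1\omega_2=\frac{zu}{u-1}+O(1/p),\qquad(\omega_1-\bA)\,z\rE\bG=\omega_1\bI+O(1/p).
\end{equation}
The same argument for the pair $(\Lambda,\bU^\top\bA\bU)$ gives $(\omega_2-\Lambda)\,z\rE[\bU^\top\bG^\top\bU]=\omega_2\bI+O(1/p)$. Therefore
\begin{equation}\label{sub}
u=\chi_{\nu_n}(\omega_1)+O(1/p),\qquad u=\chi_{H_n}(\omega_2)+O(1/p),
\end{equation}
provided that $\omega_1$ stays away from $[0,\ell]$ and $\omega_2$ from $[0,1]$.

This proviso holds for fixed large $|z|$, because the Neumann series shows that both $|\omega_i|$ are then of order $|z|$. For such $z$, \eqref{loop} and \eqref{sub} give $\omega_1\to1/J_y(\chi)$ and $\omega_2\to\zeta$. Vitali's theorem, applied to $a_1$ and $a_2$, extends these limits to $\Gamma$. By Lemma~\ref{lemchi} the proviso then holds on $\Gamma$ as well.

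On $\Gamma$, the first part of \eqref{sub} gives $1/\omega_1=W_n(u)+O(1/p)$. By \eqref{loop}, $\omega_2=ze^{-\ep_n(u)}(1-y_nu)+O(1/p)$. The second part of \eqref{sub} becomes $\Psi_n(u)=O(1/p)$, and \eqref{stab} proves \eqref{L2}.

\medskip\noindent{\em Step 2.} From now on a hat denotes the same quantity for an independent sample, with the same $\bU$. We claim that normalized traces of words in $(\bS^{-1},\hat\bS^{-1})$ have almost sure limits that do not depend on the law of $\xi$.

For bounded entries, embed the two data matrices as off-diagonal blocks of independent Wigner matrices. These are almost surely asymptotically free from each other and from the block projections (Anderson, Guionnet and Zeitouni, 2010, Theorem 5.4.5). Polynomial approximation of the inverse gives the claim.

In general let $\bX$ be the data matrix, and let $\bX_*,\bS_*$ come from truncated and standardized entries $\xi_*$. We have
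\[
\bS^{-1}-\bS_*^{-1}=n^{-1}\bS^{-1}\big[(\bX_*-\bX)\bX_*^\top+\bX(\bX_*-\bX)^\top\big]\bS_*^{-1},
\]
and $\|\bS^{-1}\bX\|^2=n\|\bS^{-1}\|$. Hence $\limsup p^{-1}\|\bS^{-1}-\bS_*^{-1}\|_{HS}^2\le C\rE(\xi-\xi_*)^2$, which can be made arbitrarily small. The claim follows.

\medskip\noindent{\em Step 3.} Condition on both samples. For polynomial $f$, Lemma~\ref{lemhaar} and Step 2 show that $(Z_n,\hat Z_n)$ has a limit law that does not depend on the law of $\xi$. By \eqref{L2} and Runge's theorem, this extends to all test functions.

For Gaussian entries, $\bU^\top\bS\bU$ and $\bU^\top\hat\bS\bU$ are independent, and hence so are $Z_n$ and $\hat Z_n$. The limit law is therefore a product $\mathcal N\otimes\mathcal N$. This proves the Haar case.

For bounded continuous $\phi$, the variable $\rE[\phi(Z_n)\mid\bU]$ has mean tending to $\mathcal N(\phi)$. Its second moment is $\rE\phi(Z_n)\phi(\hat Z_n)\to\mathcal N(\phi)^2$. So the conditional law of $Z_n$ given $\bU$ tends to $\mathcal N$ in probability, which provides the sets $\mathcal U_n$. \eprf

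\subsection{Expansion of $Y_n$}

\begin{thm}\label{thmY}
For large $n$,
\[
Y_n=\frac p{k!}L_k(\ep_n^k)+\mathcal R_n(\ep_n).
\]
The functional $\mathcal R_n$ is non-random and vanishes at $0$. For small $r$, it is Lipschitz with constant $C(1+pr^k)$ on $\{\|\ep\|\le r\}$.
\end{thm}

\proof For $z\in\Gamma$ put $z_t=ze^{t\ep_n(\chi_n(z))}$, and let
\[
I(t)=\frac1{2\pi i}\oint_\Gamma f(z_t)\,\chi_n(z)\,\frac{dz_t}{z_t}.
\]
By Cauchy's formula and \eqref{burgers}, $Y_n=p[I(1)-I(0)]$. The $t$-derivative of the form $f(z_t)\,dz_t/z_t$ is $d[f(z_t)\ep_n(\chi_n)]$. Integration by parts gives
\[
I'(t)=-\frac1{2\pi i}\oint_\Gamma f(z_t)\,\ep_n(\chi_n)\,\chi_n'\,dz .
\]
Expand $f(z_t)$ in powers of $t$ and integrate. We get $Y_n=p\sum_{j\ge1}L_{j,n}(\ep_n^j)/j!$, where $L_{j,n}$ is \eqref{Lj} with $\chi_n$ in place of $\chi$. Cauchy's estimates give $|L_{j,n}(\phi)|\le j!\,C^j\|\phi\|$, which controls the terms $j>k$. For $j\le k$, \eqref{rate} gives $p|L_{j,n}(\phi)-L_j(\phi)|\le C\|\phi\|$. Since $L_j=0$ for $j<k$, the result follows. \eprf

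\subsection{Size and fluctuations of $\ep_n$}

For $u\in\mathcal D$ define
\[
e_n(u)=\rE\frac{u\xi^4}{n+u\xi^2},\qquad b_n=e_n(1),\qquad
\Sigma_n(u)=\frac1p\sum_{t=1}^n\sum_{j=1}^p\frac{x_{tj}^2}{n+ux_{tj}^2}.
\]
Then $b_n\to0$, and $b_n\ge1/(n+1)$ by Jensen's inequality. If $\rE\xi^4=\infty$ then $nb_n\to\infty$. On compact subsets of $\mathcal D$ we have $|1+u\tau|\ge c(1+\tau)$ for $\tau\ge0$. Hence $|e_n|\le Cb_n$ and $\Var\Sigma_n\le Cb_n/n$ there.

For power tails, the fluctuation part of the next theorem is a form of the CLT of Malysheva (2023). We also need the bias, and arbitrary laws.

\begin{thm}\label{thmE}
We have $\|\ep_n\|=O_p(b_n)$ and $\|\ep_n-\hat\ep_n\|=O_p(\sqrt{b_n/n})$. If $\rE\xi^4=\infty$, then
\[
\|\ep_n-e_n\|=o_p(b_n),\qquad\|\ep_n-\hat\ep_n+\Sigma_n-\hat\Sigma_n\|=o_p(\sqrt{b_n/n}).
\]
\end{thm}

\proof Put $\bR=(\bS-w)^{-1}$, $m_n=p^{-1}\tr\bR$, and
\[
v_n=1+wm_n=\chi_{\nu_n}(1/w),\qquad\Theta_n=m_n(1-y_nv_n)-v_n .
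\]
The definition of $\ep_n$ gives
\begin{equation}\label{epTheta}
e^{\ep_n(u)}=1+\Theta_n(W_n(u))/u .
\end{equation}

\noindent{\em Step 1: bounds at non-real points.}
Let $w$ lie in a bounded set, with $\eta=|\Im w|>0$. Let $\bR_1$ be the resolvent with the term $\bx_1\bx_1^\top/n$ removed. Put
\[
q=n^{-1}\bx_1^\top\bR_1\bx_1,\quad\bar q=n^{-1}\tr\bR_1,\quad
\Delta_1=\frac{q-\bar q}{1+\bar q},\quad\Delta_2=\partial_w\Delta_1,\quad\Delta=(\Delta_1,\Delta_2).
\]
The spectral theorem gives $|1+q|^{-1}\le|w|/\eta$ and $|q'/(1+q)|\le1/\eta$, and the same for $\bar q$. Define $\Phi_1(s)=(1+s_1)^{-1}-1$ and $\Phi_2(s)=s_2/(1+s_1)$. The rank-one resolvent formula gives
\begin{equation}\label{rank1}
\tr\bR-\tr\bR_1=-\frac{q'}{1+q}=-\frac{\bar q'}{1+\bar q}-\Phi_2(\Delta).
\end{equation}
It also shows that $1-y_nv_n$ is the average of $(1+q)^{-1}$ over the $n$ choices of the removed observation. Since $y_n\Theta_n=(1-y_nv_n)(1+y_nm_n)-1$, exchangeability yields
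\begin{equation}\label{meanTheta}
y_n\rE\Theta_n=\rE\frac{1+y_nm_n}{1+q}-1=\rE\Phi_1(\Delta)+O(n^{-1}\eta^{-2}).
\end{equation}

Both $|\Phi_1(\Delta)+\Delta_1|$ and $|\Phi_2(\Delta)|^2$ are at most $C\eta^{-4}\min(|\Delta|,|\Delta|^2)$, and $\rE\Delta_1=0$. Apply Lemma~\ref{lemquad}(a) conditionally on $\bR_1$, with $\bB_1=\bR_1/(1+\bar q)$ and $\bB_2=\partial_w\bB_1$. From \eqref{meanTheta}, and from \eqref{rank1} with the Efron--Stein inequality, we get $|\rE\Theta_n|\le C\eta^{-N}b_n$ and $\Var m_n\le C\eta^{-N}b_n/n$, for an absolute integer $N$. Now $\Theta_n$ is a quadratic polynomial in $m_n$, and $|m_n|\le1/\eta$. After increasing $N$,
\begin{equation}\label{crude}
\rE|\Theta_n|\le C\eta^{-N}b_n,\qquad\Var\Theta_n+\Var m_n\le C\eta^{-N}b_n/n .
\end{equation}

\noindent{\em Step 2: leading terms.}
Suppose that $\rE\xi^4=\infty$, and fix a non-real $w$. The Mar\v cenko--Pastur theorem gives $m_n\to m$, where $m/(1+ym)=v$. By the Schur complement formula,
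\[
(\bR_1)_{jj}=-\big[w(1+n^{-1}{\bf r}^\top\underline\bR{\bf r})\big]^{-1}.
\]
Here ${\bf r}=(x_{2j},\dots,x_{nj})^\top$, and $\underline\bR$ is the resolvent of the companion matrix formed from the other coordinates. By Lemma~\ref{lemquad}(a) this entry converges in $L^1$ to a constant, which equals $m$ by exchangeability. Hence $((\bB_1)_{jj},(\bB_2)_{jj})\to c=(v,v')$ in $L^1$, the second coordinate by Cauchy's formula.

The vector $\Delta$ and the ray $\{\tau c:\tau\ge0\}$ lie in a set of the form $\{|1+s_1|\ge1/C,\ |s_2|\le C|1+s_1|\}$. Using smooth cut-offs in $1+s_1$ and $s_2/(1+s_1)$, we may modify $\Phi_1,\Phi_2$ outside this set so that they and their derivatives are bounded. Lemma~\ref{lemquad}(b) then applies, with $\rE r_n\to0$. Inserting it in \eqref{meanTheta}, and in \eqref{rank1} with the Efron--Stein inequality, gives
\begin{equation}\label{fine}
\rE|\Theta_n-v\,e_n(v)|=o(b_n),\qquad\Var\big(m_n+v'\Sigma_n(v)\big)=o(b_n/n).
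\end{equation}
For the first statement we also used $\Var\Theta_n=O(b_n/n)=o(b_n^2)$.

\medskip\noindent{\em Step 3: uniformity.}
Enclose a given compact subset of $\mathbb C\setminus[1/\ell,\infty)$ by a Jordan curve in that domain which meets the real axis perpendicularly at two points $w_\pm$ only. If $g$ is analytic on and inside the curve, Cauchy's formula for $(w-w_-)^N(w-w_+)^Ng(w)$ bounds $g$ on the compact set by $C\oint|\Im w|^N|g(w)|\,|dw|$. With probability tending to one, $\bS$ and $\hat\bS$ have no eigenvalue on or inside the curve. So \eqref{crude} gives, locally uniformly,
\[
\Theta_n=O_p(b_n),\qquad m_n-\hat m_n=O_p(\sqrt{b_n/n}).
\]
If $\rE\xi^4=\infty$, then \eqref{fine} and dominated convergence give in the same way
\[
\Theta_n=v\,e_n(v)+o_p(b_n),\qquad m_n-\hat m_n=-v'\,(\Sigma_n-\hat\Sigma_n)(v)+o_p(\sqrt{b_n/n}).
\]
Cauchy's estimates allow us to replace the arguments $W_n(u)$ and $\hat W_n(u)$ by their limit $J_y(u)$ in these relations. The assertions on $\ep_n$ now follow from \eqref{epTheta}. Finally, $v_n(W_n)=\hat v_n(\hat W_n)$ implies $v_n(\hat W_n)-v_n(W_n)=\hat W_n\,(m_n-\hat m_n)(\hat W_n)$. Therefore
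\[
\ep_n-\hat\ep_n=\log\frac{\hat W_n}{W_n}=\frac{(m_n-\hat m_n)(\hat W_n)}{v'(J_y)+o(1)},
\]
which proves the assertions on $\ep_n-\hat\ep_n$. \eprf

\subsection{End of the proof}

Put $\sigma_n^2=nb_n^{2k-1}$. Theorems~\ref{thmY} and \ref{thmE} give
\begin{equation}\label{Ycrude}
Y_n=O_p(nb_n^k)+o_p(1),\qquad Y_n-\hat Y_n=O_p(\sigma_n)+o_p(1).
\end{equation}
When $\rE\xi^4=\infty$ they give, more precisely,
\begin{align}
Y_n&=\frac p{k!}L_k(e_n^k)+o_p(1+nb_n^k),\label{Ymean}\\
Y_n-\hat Y_n&=-\frac p{(k-1)!}L_k\big(e_n^{k-1}(\Sigma_n-\hat\Sigma_n)\big)+o_p(1+\sigma_n).\label{Yvar}
\end{align}
For $r>1$ we have
\begin{equation}\label{tail}
nb_n^r\to0\quad\Longleftrightarrow\quad t^{2+2/r}\rP(|\xi|>t)\to0,
\end{equation}
because
\[
\frac n2\rP(\xi^2>n)\le b_n\le\frac2n\int_0^nt\,\rP(\xi^2>t)\,dt+\int_n^\infty\rP(\xi^2>t)\,dt .
\]

\noindent{\em Parts (i) and (ii).} Let $k\ge2$. For Gaussian entries \eqref{Ycrude} gives $Y_n\to0$ in probability, so $\mathcal N$ is the law of $X_f$. Part (i) follows from \eqref{Ycrude}, \eqref{tail} and Theorem~\ref{thmZ}. In (ii) we have $Y_n-\hat Y_n\to0$ in probability, and we take $c_n$ to be a median of $Y_n$.

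\medskip\noindent{\em Part (iii).} Put $\gamma=\alpha/2-1\in(0,1)$. If $g(0)=0$ and $|g'(\tau)|\le C\min(\tau,1)$, then integration by parts and dominated convergence give
\begin{equation}\label{pareto}
n^{1+\gamma}\,\rE g(\xi^2/n)\to c(1+\gamma)\int_0^\infty g(\tau)\tau^{-2-\gamma}d\tau .
\end{equation}
With $g(\tau)=u\tau^2/(1+u\tau)$ we find $n^\gamma e_n(u)\to c_\gamma u^\gamma$ uniformly on $K$, where $c_\gamma=c(1+\gamma)\pi/\sin\pi\gamma$. Since $k\gamma<1$, \eqref{Ymean} yields
\[
n^{k\gamma-1}Y_n\to\frac{y\,c_\gamma^k}{k!}L_k(u^{k\gamma})\quad\text{in probability}.
\]
The entire function $\beta\mapsto L_k(u^\beta)$ is non-zero at some non-negative integer, by the definition of $k$. It thus has finitely many zeros in $[0,1]$. As $Z_n$ is tight, (iii) follows.

\medskip\noindent{\em Part (iv).} Now $\sigma_n\to\infty$. Put
\[
g(\tau)=L_k\Big(u^{(k-1)\gamma}\frac\tau{1+u\tau}\Big),\qquad\tau\ge0 .
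\]
This function is real, bounded and $O(\tau)$ at zero. It is not identically zero. Otherwise its Taylor coefficients would give $L_k(u^{(k-1)\gamma}\phi)=0$ for every polynomial $\phi$, and Runge's theorem would give $L_k=0$.

Up to $o_p(\sigma_n)$, the right side of \eqref{Yvar} is a non-zero constant times
\[
n^{-(k-1)\gamma}\sum_{t,j}\big[g(x_{tj}^2/n)-g(\hat x_{tj}^2/n)\big].
\]
The summands are independent, centred and bounded. By \eqref{pareto} for $g^2$, and since $\rE g(\xi^2/n)=O(1/n)$, the variance of the sum is asymptotic to a positive multiple of $n^{1-\gamma}$. By Lindeberg's theorem, $(Y_n-\hat Y_n)/\sigma_n$ has a non-degenerate normal limit. Thus $Y_n-c_n$ cannot be tight, and neither can $X_n(f)-c_n$. \eprf

\subsection{Some lemmas}\label{sec:lem}

\begin{lem}\label{lemchi}
For finite $z\in\Omega$,
\[
\zeta(z)\notin[0,1],\qquad y\int\Big|\frac{\zeta(z)}{\zeta(z)-t}\Big|^2dH(t)<1,\qquad\chi(z)\in\mathcal D\setminus\{1\}.
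\]
The function $\zeta$ is injective. For $\Im z>0$, $\zeta(z)$ is the only solution of $\zeta=z(1-y\chi_H(\zeta))$ with $\Im\zeta>0$.
\end{lem}

\proof The integral defining $\chi$ shows that $\chi(z)$ is non-real for non-real $z$, and positive and different from $1$ for real $z\in\Omega$. Also
\[
\frac{\Im\zeta}{\Im z}=1-y+y\int\frac{x^2}{|z-x|^2}\,dF(x)>0 .
\]
Write the equation as $1/z=1/\zeta-y\int(\zeta-t)^{-1}dH(t)$. For any non-real solution, imaginary parts give
\begin{equation}\label{ward}
1-y\int\Big|\frac\zeta{\zeta-t}\Big|^2dH(t)=\frac{|\zeta|^2\,\Im z}{|z|^2\,\Im\zeta}.
\end{equation}
This proves the inequality for non-real $z$, and the Cauchy--Schwarz inequality gives $|\chi|<y^{-1/2}$. By continuity, $1-y\chi\ge1-\sqrt y$ for real $z\in\Omega$. So $\zeta<0$ for $z<0$, and $\zeta>1$ for $z>\ell$. The right side of \eqref{ward} has a positive limit at these points, so the inequality remains strict.

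Injectivity follows from $z=\zeta/(1-y\chi_H(\zeta))$. Two distinct solutions $\zeta_1,\zeta_2$ in the upper half-plane would satisfy $y\int\frac{\zeta_1\zeta_2}{(\zeta_1-t)(\zeta_2-t)}dH(t)=1$. This contradicts \eqref{ward} and the Cauchy--Schwarz inequality. \eprf

\begin{lem}\label{lemrunge}
Let $\varphi:\Omega\to\mathbb C$ be analytic and injective. If $f$ is analytic on and inside $\Gamma$, and $\oint_\Gamma f'\varphi^m\,dz=0$ for all $m\ge1$, then $f$ is constant.
\end{lem}

\proof The domain $\varphi(\Omega)$ is simply connected. For $x\in[0,\ell]$, Runge's theorem shows that $(z-x)^{-1}$ is a uniform limit on $\Gamma$ of polynomials in $\varphi(z)$. Cauchy's formula gives $f'(x)=0$. \eprf

\begin{lem}\label{lemquad}
Let $\bx$ have $p\le n$ independent coordinates $x_j$ distributed as $\xi$. Let $\bB_1,\bB_2$ be non-random complex matrices of norm at most $C_0$, and put $\Delta=\big(n^{-1}(\bx^\top\bB_i\bx-\tr\bB_i)\big)_{i=1,2}$. Write $\psi(s)=\min(|s|,|s|^2)$.
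\begin{enumerate}
\item[(a)] $\rE\psi(\Delta)\le C(1+C_0)^2b_n$.
\item[(b)] Let $\Phi:\mathbb C^2\to\mathbb C$ be bounded, with bounded real derivatives up to order three, and $\Phi(0)=0$. Fix $c\in\mathbb C^2$. Put $c_j=((\bB_1)_{jj},(\bB_2)_{jj})$ and $r_n=b_n^{1/2}+(nb_n)^{-1/2}+p^{-1}\sum_j|c_j-c|$. Then, with $C$ depending on $C_0$, $c$ and $\Phi$,
\begin{gather*}
\big|\rE\Phi(\Delta)-p\,\rE[\Phi(c\xi^2/n)-\nabla\Phi(0)c\xi^2/n]\big|\le Cr_nb_n,\\
\Var\Big(\Phi(\Delta)-\sum_j\Phi(cx_j^2/n)\Big)\le Cr_nb_n .
\end{gather*}
\end{enumerate}
\end{lem}

\proof Write $\Delta=V+D$, where $D=\sum_j\beta_j$ and $\beta_j=c_j(x_j^2-1)/n$. The off-diagonal part $V$ is centred, and $\rE|V|^2\le CC_0^2/n$. Split each $x_j^2$ according to whether it exceeds $n$, and centre both parts. The small parts of $D$ have second moment at most $CC_0^2b_n$, and the large parts have absolute first moment at most $CC_0b_n$. Since $\psi(s+s')\le4\psi(s)+4\psi(s')$, (a) follows. The same bound holds for every partial sum of the $\beta_j$. We also have $n\rE\psi(\xi^2/n)\le2b_n$ and $\sum_j\rE\psi(\beta_j)\le Cb_n$.

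For the mean in (b), Taylor's formula and $\rE V=0$ give
\[
|\rE\Phi(\Delta)-\rE\Phi(D)|\le C\rE\big[|V|\min(1,|D|)+|V|^2\big]\le C\sqrt{b_n/n}.
\]
Put $\varrho(s,\beta)=\Phi(s+\beta)-\Phi(s)-\nabla\Phi(s)\beta$. Then $|\varrho(s,\beta)-\varrho(0,\beta)|\le C\min(1,|s|)\psi(\beta)$. Adding the independent centred $\beta_j$ one at a time,
\[
\rE\Phi(D)=\sum_j\rE\varrho\Big(\sum_{i<j}\beta_i,\beta_j\Big)=\sum_j\rE\varrho(0,\beta_j)+O(b_n^{3/2}).
\]
Next, $|\varrho(0,\beta)-\varrho(0,\beta')|\le C|\beta-\beta'|\min(1,|\beta|+|\beta'|)$. So replacing $\beta_j$ by $cx_j^2/n$ changes the $j$-th term by at most
\begin{equation}\label{repl}
C|c_j-c|\,b_n/n+C/n^2 .
\end{equation}
Summing over $j$ proves the first bound.

For the variance, $\rE|\Phi(\Delta)-\Phi(D)|^2\le C/n$. We have
\[
|\Phi(s+\beta)-\Phi(s)-\Phi(\beta)|\le C\min(1,|s|)\min(1,|\beta|).
\]
The Efron--Stein inequality thus gives $\Var(\Phi(D)-\sum_j\Phi(\beta_j))\le Cb_n^2$. Finally, the variables $\Phi(\beta_j)-\Phi(cx_j^2/n)$ are independent, and their second moments are bounded by \eqref{repl}. \eprf

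\begin{lem}[Collins and \'Sniady, 2006; Mingo and Popa, 2013]\label{lemhaar}
Let $\bA,\hat\bA,\Lambda$ be non-random, real, non-negative definite and uniformly bounded. Suppose that the normalized traces of all words in $(\bA,\hat\bA)$, and of all powers of $\Lambda$, converge. Let $\bU$ be Haar orthogonal, let $f$ be a polynomial, and write $F^{\bB}$ for the ESD of $\bB$. Then the pair
\[
\tr f(\bB\bU\Lambda\bU^\top)-p(F^{\bB}\boxtimes F^{\Lambda})(f),\qquad\bB=\bA,\hat\bA,
\]
converges in law and in moments to a Gaussian vector whose law depends only on $f$ and on those limits.
\end{lem}

After centring by expectations, this is real second order freeness. For the expectations, the Weingarten formula writes $\rE\tr(\bB\bU\Lambda\bU^\top)^m$ as a finite combination of products of moments of $F^{\bB}$ and $F^\Lambda$, with coefficients $ap+a'+O(1/p)$. The terms of order $p$ add up to the moment of the free convolution.

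\section{Proofs of Theorem \ref{thm3} and Proposition \ref{prop}}

\subsection{Construction of $H$}

We first find $\zeta_0$ with $\Im\zeta_0>0$, and a finitely supported law $H_1$ on $(0,1]$, such that
\begin{equation}\label{jet}
\chi_{H_1}(\zeta_0e^s)-\chi_{H_1}(2\zeta_0e^s)=\kappa s^{k-1}+O(s^k),\qquad\kappa>0 .
\end{equation}
Take $\zeta_0=1+i\eta$ with $0<\eta<1$. For $t>0$ let $V(t)\in\mathbb C^k$ consist of the Taylor coefficients of orders $0,\dots,k-1$ of $s\mapsto\varphi=\zeta_0e^s/(\zeta_0e^s-t)$. Since $\partial_s\varphi=\varphi-\varphi^2$, the components of $V$ form a basis of the span of $(\zeta_0-t)^{-j}$, $1\le j\le k$.

For small $\eta$, the convex cone generated by the vectors $V(t)-V(t/2)$ is all of $\mathbb C^k$. If not, it lies in a closed real half-space. There is then a function
\[
R(t)=\Re\sum_{j=1}^ka_j\Big(\frac\eta{\zeta_0-t}\Big)^j,\qquad\max_j|a_j|=1,
\]
with $R(t)\ge R(t/2)$ for all $t>0$. Iteration gives $R(0)\le R(t)\le R(\infty)=0$, so $|R|\le k\eta$. On the other hand,
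\[
\max_{-1\le x\le1}|R(1+\eta x)|=\max_{-1\le x\le1}\Big|\Re\sum_ja_j(i-x)^{-j}\Big|
\]
is a norm on the real vector space $\mathbb C^k$, and does not depend on $\eta$. This is a contradiction for small $\eta$.

So $(0,\dots,0,1)$ is a finite positive combination of the vectors $V(t)-V(t/2)$. Normalize the weights, and divide $\zeta_0$ and the atoms by a common constant. This gives \eqref{jet}.

Now put $H=(1-a)\delta_0+aH_1$, with $a>0$ small. For $r=1,2$ let $h_r(s)=\chi_H(r\zeta_0e^s)$. Then $h_1(0)=h_2(0)=u_0$, where $u_0=1+O(a)$, and $h_r'(0)=O(a)$. Define
\[
z_0=\zeta_0/(1-yu_0).
\]
For small $a$ we have $\Im z_0>0$; this is the purpose of the atom at zero. By Lemma~\ref{lemchi}, $\zeta(rz_0)=r\zeta_0$ for $r=1,2$. Hence $u_r(s)=\chi(rz_0e^s)$ satisfies $u_r(0)=u_0$ and
\[
u_r=h_r(s_r),\qquad s_r=s+\log\frac{1-yu_r}{1-yu_0}.
\]
Write $u_1-u_2=(h_1-h_2)(s_1)+h_2(s_1)-h_2(s_2)$, and put $\lambda_r=1+yh_r'(0)/(1-yu_0)$. Then $s_1=s/\lambda_1+O(s^2)$, and $h_2(s_1)-h_2(s_2)=(1-\lambda_2+O(s))(u_1-u_2)$. So \eqref{jet} gives
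\begin{equation}\label{jet2}
u_1(s)-u_2(s)=\kappa_1s^{k-1}+O(s^k),\qquad\kappa_1=\frac{a\kappa}{\lambda_1^{k-1}\lambda_2}=a\kappa\,(1+O(a)).
\end{equation}

\subsection{The exact tail condition}

Let $f_0(x)=\log\frac{x-z_0}{x-2z_0}$, so that $f=\Re f_0$ on the real axis. Let $\phi$ be analytic on $\mathcal D$, with primitive $\Phi$. Integrate by parts in \eqref{Lj} with respect to $dz/z$, and take the residues outside $\Gamma$. For $f_0$ this gives
\[
L_j(\phi)=\frac{(-1)^{j-1}}{2\pi i}\oint_\Gamma f_0'\,\vartheta^{j-1}[\Phi(\chi)]\,dz
=(-1)^j\,\partial_s^{j-1}\big[\Phi(u_1(s))-\Phi(u_2(s))\big]_{s=0}.
\]
By \eqref{jet2} and conjugation symmetry, the functionals of $f$ satisfy $L_j=0$ for $j<k$, and
\[
L_k(\phi)=(-1)^k(k-1)!\,\Re[\kappa_1\phi(u_0)]
\]
for $\phi$ real on the real axis. For small $a$ we get $L_k(1)\ne0$, so $k(f)=d(f)=k$.

The ratio $e_n(u_0)/b_n$ is an average over $\tau\ge0$ of
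\[
\frac{u_0(1+\tau)}{1+u_0\tau}=1+\frac{u_0-1}{1+u_0\tau}.
\]
It is therefore $1+O(a)$, uniformly in $n$ and in the law of $\xi$. We can thus fix $a$ so that, for every law, $(-1)^kL_k(e_n^k)$ lies between two positive multiples of $b_n^k$.

The tail condition is sufficient by Theorem~\ref{thm2}(i). If it fails, then $\rE\xi^4=\infty$, and $\limsup nb_n^k>0$ by \eqref{tail}. By \eqref{Ymean}, along a subsequence $Y_n$ converges in probability to a non-zero constant or to $\pm\infty$. Since $Z_n\Rightarrow X_f$, the statistic $X_n(f)$ does not converge to $X_f$. Theorem~\ref{thm3} follows. \eprf

\subsection{Proposition \ref{prop} and Example \ref{exm}}

We have $L_1(\Phi')=(2\pi i)^{-1}\oint f'\Phi(\chi)\,dz$. If $\chi$ is injective, Lemma~\ref{lemrunge} shows that $L_1\ne0$. This applies when the support of $H$ has one non-zero point, since $\chi$ is then a M\"obius function of $\zeta$. For polynomial $f$, move $\Gamma$ to a large circle. The proof of Lemma~\ref{lemrunge} then applies on the exterior of a large disc, where $\chi$ is injective because $\int x\,dF>0$.

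Conversely, suppose that $\chi(z_1)=\chi(z_2)$ with $z_1\ne z_2$. Both points are finite, by Lemma~\ref{lemchi}. The function $\log\frac{x-z_1}{x-z_2}$ has $L_1(\Phi')=\Phi(\chi(z_2))-\Phi(\chi(z_1))=0$. By conjugation symmetry, $L_1=0$ also for its real and imaginary parts, and at least one of them is non-constant. This proves the proposition.

In the example, $\chi_H(\zeta)=1+\frac13[(\zeta-\frac12)^{-1}+(\zeta-1)^{-1}]$. At $\zeta_0=(3+i)/4$ we have $\chi_H'(\zeta_0)=0$ and $\chi_H(\zeta_0)=1-4i/3$. The stated $z_0$ equals $\zeta_0/(1-y\chi_H(\zeta_0))$, and $\Im z_0>0$ for $y<1/5$. By Lemma~\ref{lemchi}, $\zeta(z_0)=\zeta_0$, so $\chi'(z_0)=0$. For the function $(x-z_0)^{-1}$ we therefore get $L_1(\phi)=\phi(\chi(z_0))\chi'(z_0)=0$. \eprf

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). {\em An Introduction to Random Matrices}. Cambridge University Press.
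\item Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. {\em Ann. Probab.} 32, 553--605.
\item Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. {\em Ann. Probab.} 21, 1275--1294.
\item Belinschi, S. T., Bercovici, H., Capitaine, M. and F\'evrier, M. (2017). Outliers in the spectrum of large deformed unitarily invariant models. {\em Ann. Probab.} 45, 3571--3625.
\item Benaych-Georges, F. and Maltsev, A. (2016). Fluctuations of linear statistics of half-heavy-tailed random matrices. {\em Stochastic Process. Appl.} 126, 3331--3352.
\item Chen, C.-F., Garza-Vargas, J., Tropp, J. A. and van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.
\item Collins, B. and \'Sniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. {\em Comm. Math. Phys.} 264, 773--795.
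\item Erd\H os, P. and R\'enyi, A. (1960). On the evolution of random graphs. {\em Publ. Math. Inst. Hungar. Acad. Sci.} 5, 17--61.
\item Heiny, J. and Parolya, N. (2024). Log determinant of large correlation matrices under infinite fourth moment. {\em Ann. Inst. Henri Poincar\'e Probab. Stat.} 60. arXiv:2112.15388.
\item Jonsson, D. (1982). Some limit theorems for the eigenvalues of a sample covariance matrix. {\em J. Multivariate Anal.} 12, 1--38.
\item Li, Y., Pan, G., Xie, J. and Zhou, W. (2024). Necessary and sufficient condition for CLT of linear spectral statistics of sample correlation matrices. arXiv:2409.12536.
\item Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. {\em Ann. Probab.} 37, 1778--1840.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. {\em Proc. 35th International Conference on Machine Learning}.
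\item Malysheva, S. (2023). Central limit theorem for traces of the resolvents of half-heavy tailed sample covariance matrices. arXiv:2307.10848.
\item Mingo, J. A. and Popa, M. (2013). Real second order freeness and Haar orthogonal matrices. {\em J. Math. Phys.} 54, 051701.
\item Najim, J. and Yao, J. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. {\em Ann. Appl. Probab.} 26, 1837--1887.
\item Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. {\em Comput. Complexity} 4, 301--313.
\item Pan, G. M. and Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. {\em Ann. Appl. Probab.} 18, 1232--1270.
\item Tikhomirov, K. (2015). The limit of the smallest singular value of random matrices with i.i.d.\ entries. {\em Adv. Math.} 284, 1--20. Numbering as in arXiv:1410.6263.
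\item Vasilchuk, V. (2001). On the law of multiplication of random matrices. {\em Math. Phys. Anal. Geom.} 4, 1--36.
\item Voiculescu, D. (1987). Multiplication of certain non-commuting random variables. {\em J. Operator Theory} 18, 223--235.
\item Zheng, S., Bai, Z. D. and Yao, J. (2013). CLT for linear spectral statistics of random matrix $\bS^{-1}\bT$. arXiv preprint, May 2013.
\item Zheng, S., Bai, Z. D. and Yao, J. (2017). CLT for eigenvalue statistics of large-dimensional general Fisher matrices with applications. {\em Bernoulli} 23, 1130--1178.
\end{description}
\end{document}
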